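# POMDPs under Probabilistic Semantics: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit partially observable Markov decision processes (POMDPs) with rewards in $[0,1]$, in which the long-run average reward must equal 1 almost surely. Chatterjee and Chmelík proved that the existence of a finite-memory controller for this objective is EXPTIME-complete, and that exponential memory is necessary and sufficient. We give a short, self-contained proof. Adding a hidden three-valued flag to the state turns the problem into almost-sure winning for a Büchi objective, which the ordinary subset construction solves. For state set $S$ and action set $\mathcal A$, the proof also lowers the memory bound from $2^{3|S|+|\mathcal A|}$ to $3^{|S|}$. For completeness, we derive the two accompanying undecidability results from a single reduction.

## 1 Introduction

**POMDPs with limit-average payoff.** The controller of a POMDP acts on a finite stochastic system whose state it sees only through observations. Each step earns a reward in $[0,1]$, and a play is evaluated by its long-run average reward. A *qualitative constraint* asks for average 1, and a *quantitative constraint* asks for an average above a threshold. A strategy is *almost-sure winning* if it meets the constraint with probability 1.

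**Previous results.** For Büchi objectives, where a target must be visited infinitely often, an almost-sure winning controller needs only its *belief*, the set of states in which the system may be [1, 5, 6]. Chatterjee and Chmelík [3] showed that beliefs do not suffice for the qualitative constraint. Their main result [3, Theorems 2 and 3] is that the finite-memory problem is nevertheless EXPTIME-complete, with exponential upper and lower bounds on memory.

Their upper bounds are proved in two stages. The first collapses a winning strategy to one that stores a belief, a set of winning states, a set of recurrent states and a set of actions, and shows that the collapsed strategy still wins. The second encodes all candidate collapsed strategies in an exponentially large POMDP and solves that POMDP. The same plan is used for parity objectives in [4]. A different approach to finite-memory parity objectives, which also covers games, goes through three-player games and alternating tree automata [7].

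**Our contributions.** We prove the main result of [3] with one polynomial-time reduction in place of both stages (Table 1).

*(The reduction).* At each step the controller may guess the current state. A correct guess may arm a hidden flag, and a wrong guess costs nothing. Once the flag is armed, any reward below 1 breaks it for good. The new objective is that the flag be armed infinitely often. A finite-memory winner achieves this by guessing only states that would place it in a recurrent class. Conversely, a flag that stays armed certifies average reward 1. This is Lemma 1, which to our knowledge is new. The upper bounds then follow from the classical subset construction, which we prove in full.

*(Ideas taken from earlier work).* Recording which states are recurrent for a memory element is an idea of [3, 4]. The flag resembles the jump of a limit-deterministic automaton [8], which the controller can resolve under perfect observation [12]. Here the jump is made conditional on a guess of the hidden state. Lemma 2 and its algorithm are known [1, 5, 6]. The lower bounds use standard devices, namely the "$n$-th letter from the end" language and a hidden tape cell [5, 6, 11]. Sections 4 and 5 only streamline the arguments of [3], and the main result does not depend on them.

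Table 1: Proofs of the upper bounds. New entries are in bold.

| | Intermediate objects | Memory | Time |
|---|---|---|---|
| [3] | collapsed strategy; exponential-size POMDP | $2^{3\lvert S\rvert+\lvert\mathcal A\rvert}$ | $2^{O(\lvert S\rvert+\lvert\mathcal A\rvert)}$ |
| Here | **POMDP with $3\lvert S\rvert$ states** | $\mathbf{3^{\lvert S\rvert}}$ | $\mathbf{2^{O(\lvert S\rvert)}\cdot poly(\lvert\mathcal A\rvert)}$ |

## 2 Definitions

We use the model of [3], and write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$.

**Definition 1** (POMDP). A POMDP $G=(S,\mathcal A,\delta,\mathcal O,\gamma,s_0)$ has finite sets $S$, $\mathcal A$ and $\mathcal O$ of states, actions and observations, a transition function $\delta:S\times\mathcal A\to\mathcal D(S)$, an observation function $\gamma:S\to\mathcal O$, and an initial state $s_0$.

**Plays and beliefs.** A *play* is a sequence $s_0a_0s_1a_1\cdots$ with $\delta(s_i,a_i)(s_{i+1})>0$ for all $i$. A *prefix* is a finite initial part of a play that ends in a state. Its *view* is obtained by replacing each state by its observation. Its *belief* is the set of last states of all prefixes with that view. The initial belief is $\{s_0\}$, and action $a$ followed by observation $o$ changes belief $B$ to
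$$\mathsf{Post}(B,a,o)=\{s'\mid \gamma(s')=o\text{ and }\delta(s,a)(s')>0\text{ for some }s\in B\}.$$

**Definition 2** (Strategies). A *strategy* maps views to distributions on actions. A *finite-memory* strategy is one given by a tuple $(\sigma_u,\sigma_n,M,m_0)$, where $M$ is a finite set and $m_0\in M$ is the initial memory. With memory $m$ it draws an action $a$ from $\sigma_n(m)$, receives the observation $o$ of the next state, and draws its next memory from $\sigma_u(m,o,a)$. A strategy is *belief-based* if its action distribution depends only on the current belief. Such a strategy has finite memory, consisting of the beliefs that occur with positive probability.

**Objectives.** Given rewards $\mathsf r:S\times\mathcal A\to[0,1]$, the payoff of a play is $\mathsf{LimAvg}=\liminf_n\frac1n\sum_{i<n}\mathsf r(s_i,a_i)$. The objectives $\mathsf{LimAvg}_{=1}$ and $\mathsf{LimAvg}_{>\lambda}$ consist of the plays with payoff 1 and with payoff above $\lambda$. For $T\subseteq S$, the objective $\mathsf{Buchi}(T)$ consists of the plays that visit $T$ infinitely often. Throughout, *winning* means almost-sure winning.

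**Basic properties.** Under a fixed strategy, call a prefix *possible* if it has positive probability. We use two standard facts.

- *Property 1.* The probability of a prefix is the product of its transition probabilities and a factor that depends only on its view. Hence, if a prefix is possible, so is every prefix with the same view.
- *Property 2.* With probability 1, a finite Markov chain enters a *recurrent class* (a bottom strongly connected component of its graph) and visits each state of that class with positive limiting frequency.

## 3 Finite-memory strategies with Qualitative Constraint

We begin with an example in which the beliefs of $G$ are too coarse. We then show that the beliefs of a flagged copy of $G$ always suffice, and derive the memory and complexity bounds.

**Example 1** (Belief is not sufficient). The following is a smaller form of [3, Example 1]. There is one observation, and there are three states $X,Y,Z$ with rewards $1,1,0$. Action $a$ takes $X$ to $Y$ and $Y$ to $Z$. Action $b$ takes $Y$ to $X$ and $X$ to $Z$. From the initial state $Z$, either action leads to a uniformly random state.

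Alternating $a$ and $b$ is winning for $\mathsf{LimAvg}_{=1}$, because each visit to $Z$ is the last with probability $1/3$. However, after one step the belief is always $\{X,Y,Z\}$, so a belief-based strategy uses a fixed action distribution from then on. Playing either action twice leads through $Z$. Thus every recurrent class contains $Z$, and by Property 2 the strategy is not winning. □

### 3.1 Strategy complexity

**The flagged POMDP.** Given $G$ and $\mathsf r$, the POMDP $\widehat G$ has states $S\times\{\mathsf{idle},\mathsf{armed},\mathsf{broken}\}$ and initial state $(s_0,\mathsf{idle})$. The observation of $(s,f)$ is $\gamma(s)$, so the flag $f$ is hidden. An action is a pair $(a,t)$ of an action $a\in\mathcal A$ and a *guess* $t\in S\cup\{\mathsf{none}\}$. When $(a,t)$ is played in $(s,f)$, the first component moves according to $\delta(s,a)$. Independently:

- an idle flag becomes armed with probability $1/2$ if $t=s$;
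- an armed flag becomes broken if $\mathsf r(s,a)<1$;
- otherwise the flag is unchanged.

Let $\widehat T=S\times\{\mathsf{armed}\}$. The coin toss in the first rule serves only to improve the memory bound.

**Lemma 1.** *(1) If $G$ has a finite-memory winning strategy for $\mathsf{LimAvg}_{=1}$, then $\widehat G$ has a winning strategy for $\mathsf{Buchi}(\widehat T)$. (2) If $\widehat G$ has a finite-memory winning strategy for $\mathsf{Buchi}(\widehat T)$, then $G$ has one for $\mathsf{LimAvg}_{=1}$ with the same memory set.*

*Proof.* (1) Under the given strategy $\sigma$, the triples $(s,m,a)$ of current state, memory and chosen action form a finite Markov chain. Let $R$ be the union of its reachable recurrent classes. Every $(s,m,a)\in R$ has $\mathsf r(s,a)=1$, since otherwise Property 2 would give payoff below 1 with positive probability.

In $\widehat G$, choose actions and update the memory as $\sigma$ does. Having chosen $a$ with memory $m$, draw $t\in S$ uniformly. Guess $t$ if $(t,m,a)\in R$, and guess $\mathsf{none}$ otherwise. A guess can be correct only when the chain is in $R$, which it never leaves, so the flag never breaks. The chain enters $R$ almost surely, and from then on each step arms an idle flag with probability $1/(2|S|)$. So almost surely the flag is eventually armed forever.

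(2) A play that visits $\widehat T$ infinitely often is armed from some point on. All its later rewards are 1, so its payoff is 1. It therefore suffices to run the given strategy $\tau$ in $G$, keeping the guesses internal. With memory $m$, draw $a$ from the first marginal of $\tau_n(m)$. On observing $o$, draw $t$ from $\tau_n(m)$ conditioned on $a$, and draw the next memory from $\tau_u(m,o,(a,t))$. Neither the guess nor the flag affects the next state of $G$ or its observation. Hence the sequence $s_0a_0s_1a_1\cdots$ has the same law as under $\tau$. □

**The subset construction.** Consider any POMDP with a target set $T$, and a family $\mathcal F$ of nonempty sets of states. An action $a$ is *allowed* at $B\in\mathcal F$ if every nonempty set $\mathsf{Post}(B,a,o)$ belongs to $\mathcal F$. The graph $\Gamma(\mathcal F)$ has vertices $(s,B)$ with $s\in B\in\mathcal F$, and edges
$$(s,B)\to\big(s',\mathsf{Post}(B,a,\gamma(s'))\big)\qquad\text{for $a$ allowed at $B$ and }\delta(s,a)(s')>0.$$
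A vertex is *live* if it has a path of positive length to a vertex whose state is in $T$. The family $\mathcal F$ is *good* if all vertices are live.

**Lemma 2.** *(1) If some strategy is winning for $\mathsf{Buchi}(T)$, then the initial belief belongs to a good family. (2) If the initial belief belongs to a good family, then the belief-based strategy that plays the allowed actions uniformly is winning for $\mathsf{Buchi}(T)$.*

*Proof.* (1) Fix a winning strategy $\sigma$, and let $\mathcal F$ consist of the beliefs of its possible prefixes. Suppose $\sigma$ can play $a$ after a possible prefix $w$ with belief $B$. If $s'\in\mathsf{Post}(B,a,o)$, then there is a prefix $w'as'$ in which $w'$ has the same view as $w$. By Property 1 this prefix is possible, so its belief $\mathsf{Post}(B,a,o)$ is in $\mathcal F$. Thus $\sigma$ plays only allowed actions.

Now take a vertex $(s,B)$. By Property 1, some possible prefix has belief $B$ and ends in $s$. Since $\sigma$ is winning, this prefix has a possible proper extension that ends in $T$. The states and beliefs along the extension form a path in $\Gamma(\mathcal F)$, so $(s,B)$ is live.

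(2) Every member of a good family $\mathcal F$ has an allowed action, because live vertices have outgoing edges. Under the stated strategy, the pairs of state and belief form a Markov chain with graph $\Gamma(\mathcal F)$. All vertices are live, so every recurrent class has a vertex whose state is in $T$. Property 2 completes the proof. □

**Theorem 1** (Strategy complexity). *(1) A POMDP that has a finite-memory almost-sure winning strategy for $\mathsf{LimAvg}_{=1}$ has one with at most $3^{|S|}$ memory elements. (2) In general $2^{\Omega(|S|)}$ memory elements are needed, and belief-based strategies do not suffice.*

*Proof.* (1) By Lemmas 1(1) and 2, $\widehat G$ has a belief-based winning strategy. Let $B$ be a belief that occurs with positive probability. By Property 1 each state of $B$ is reached with positive probability, so none is broken. If $B$ contains $(s,\mathsf{armed})$, then it contains $(s,\mathsf{idle})$, because setting all flags of a prefix to idle gives a prefix with the same view. This leaves three cases for each $s$, and hence at most $3^{|S|}$ beliefs. Apply Lemma 1(2).

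(2) Example 1 handles belief-based strategies. For the memory bound, consider a POMDP that shows a fair random bit at each step, whatever the action. Until it has selected a bit, it secretly selects the current one with probability $1/2$. After the selected bit it shows $n-1$ more bits and then a question mark. If the next action, 0 or 1, equals the selected bit, the play enters an absorbing state of reward 1. Otherwise it enters an absorbing state of reward 0. Only the current bit, the selected bit and a counter are stored, so $O(n)$ states suffice. Remembering the last $n$ bits is winning.

Take a strategy with fewer than $2^n$ memory elements. There are distinct $x,y\in\{0,1\}^n$ and a memory element $m$ that the strategy can hold both after seeing $x$ and after seeing $y$ as the first $n$ bits. Choose $j$ with $x_j\ne y_j$, and let $e$ be an answer that the strategy can give from $m$ after $j-1$ zeros and a question mark. After either word, it is possible that bit $j$ was selected and that this continuation and answer occur. For one of the two words $e$ is wrong, so the strategy is not winning. □

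### 3.2 Computational complexity

**The algorithm.** By Lemmas 1 and 2, $G$ has a finite-memory winning strategy exactly when $\{(s_0,\mathsf{idle})\}$ belongs to a good family for $\widehat G$ and $\widehat T$. Start with the family $\mathcal F$ of all nonempty sets of states of $\widehat G$, and repeat:

> If some vertex $(v,B)$ of $\Gamma(\mathcal F)$ is not live, remove $B$ from $\mathcal F$.

The final family is good. If $\mathcal F'\subseteq\mathcal F$, then $\Gamma(\mathcal F')$ is a subgraph of $\Gamma(\mathcal F)$, so no member of a good family is ever removed. It thus suffices to test whether the initial belief survives. If it does, Lemmas 2(2) and 1(2) give a winning strategy explicitly.

There are at most $8^{|S|}$ rounds, and each builds and searches a graph with at most $3|S|\cdot8^{|S|}$ vertices. Of the numerical input, only the supports of the transitions and the set of pairs with reward 1 are used.

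**EXPTIME-hardness.** Every language in EXPTIME is decided by an alternating Turing machine that uses polynomial space and halts on all branches [2]. We may assume that each non-halting control state and scanned symbol have two moves, possibly equal. Fix an input, and let $n$ be the space bound for it.

The POMDP first picks a tape cell $i\in\{1,\dots,n\}$ uniformly. Its state then has a hidden part, consisting of $i$ and the content of cell $i$, and a visible part, consisting of the control state, the head position and the last move. An action *claims* a scanned symbol and proposes one of the two moves.

- If the head is at $i$ and the claim differs from the stored content, the play enters an absorbing sink.
- Otherwise a move for the claimed symbol is made, and the stored content is updated if the head is at $i$. The move is the proposed one in an existential state, and a uniformly random one in a universal state. A move off the tape leads to the sink.

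States with a halting control state are absorbing. The accepting ones have reward 1, and all other states have reward 0. The construction takes polynomial time.

If the machine accepts, a finite-memory strategy wins by storing the configuration, claiming truthfully, and choosing accepting successors at existential configurations.

Conversely, take any winning strategy. As long as all claims are true, the view determines the machine's configuration and is compatible with every value of $i$, including the current head position. By Property 1, a first false claim would lead to the sink with positive probability. So the strategy claims truthfully. If the machine rejected, then every existential move and some universal move from a rejecting configuration would lead to another rejecting configuration. The play would then halt and reject with positive probability. Hence the machine accepts, and we have proved the following.

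**Theorem 2** (Computational complexity). *(1) For a POMDP with objective $\mathsf{LimAvg}_{=1}$, one can decide whether a finite-memory almost-sure winning strategy exists, and if so construct one, in time $2^{O(|S|)}\cdot\mathrm{poly}(|\mathcal A|)$ after reading the input. (2) The decision problem is EXPTIME-complete.*

## 4 Finite-memory strategies with Quantitative Constraint

A probabilistic finite automaton (PFA) $\mathsf P$ is a POMDP with one observation and a set of final states. Let $p(w)$ be the probability that the action word $w$ leads to a final state, and let $\mathrm{val}(\mathsf P)=\sup_w p(w)$. It is undecidable whether $\mathrm{val}(\mathsf P)>1/2$ [10], and whether $\mathrm{val}(\mathsf P)=1$ [9]. A small variant of the reduction in [3, Section 5] transfers both facts.

**Reduction.** Add to $\mathsf P$ two states $\mathsf{good}$ and $\mathsf{bad}$ and an action $\#$, keeping a single observation. The action $\#$ takes final states to $\mathsf{good}$, the other states of $\mathsf P$ to $\mathsf{bad}$, and both new states to $s_0$. Every old action leaves the new states fixed. The reward is 1 in $\mathsf{good}$ and 0 elsewhere.

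*(From strategies to words).* By Property 1, conditioned on the first $n$ actions of any strategy, the probability of being in $\mathsf{good}$ at time $n$ is either 0 or $p(w)$, where $w$ is the word last read inside $\mathsf P$. So every step has expected reward at most $\mathrm{val}(\mathsf P)$, and Fatou's lemma gives
$$\mathbb E[\mathsf{LimAvg}]\le\mathrm{val}(\mathsf P).\tag{$*$}$$
In particular, a winning strategy for $\mathsf{LimAvg}_{>1/2}$ forces $\mathrm{val}(\mathsf P)>1/2$.

*(From words to strategies).* Fix an old action $a$. For $k\ge1$, the block $\beta(w,k)=w\,\#\,a^{k-1}\#$ leads from $s_0$ back to $s_0$ in $|w|+1+k$ steps. It earns total reward $k$ with probability $p(w)$. Otherwise it *fails* and earns 0. If $p(w)>1/2$, choose $k$ with $p(w)k/(|w|+1+k)>1/2$. Repeating $\beta(w,k)$ uses finite memory, and is winning for $\mathsf{LimAvg}_{>1/2}$ by the strong law of large numbers.

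**Theorem 3.** *Almost-sure winning for $\mathsf{LimAvg}_{>1/2}$ in POMDPs is undecidable, both for finite-memory and for arbitrary strategies.*

## 5 Infinite-memory strategies with Qualitative Constraint

We use the same POMDP. By $(*)$, a winning strategy for $\mathsf{LimAvg}_{=1}$ forces $\mathrm{val}(\mathsf P)=1$.

Conversely, suppose $\mathrm{val}(\mathsf P)=1$. Choose words $w_i$ with $p(w_i)\ge1-2^{-i}$, put $k_i=i\sum_{j=1}^{i+1}(|w_j|+1)$, and play $\beta(w_1,k_1)\beta(w_2,k_2)\cdots$. By the Borel–Cantelli lemma, the total length $C$ of the failed blocks is almost surely finite. At any time during block $i+1$, at least $k_i$ steps have passed, and at most $k_i/i+C$ steps have had reward 0. The fraction of steps with reward 0 is therefore at most $1/i+C/k_i$, which tends to 0.

**Theorem 4.** *Almost-sure winning for $\mathsf{LimAvg}_{=1}$ in POMDPs is undecidable when infinite memory is allowed.*
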